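\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{satz}{Theorem}
\newtheorem{prop}[satz]{Proposition}
\newtheorem{ass}[satz]{Assumption}
\newtheorem{cor}[satz]{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{A Sharp Power Bound for Incomplete Paired Gaussian Functional Data of High Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We ask how much power a test of equal mean functions can draw from incomplete pairs of curves when the covariance is unknown. The curves are Gaussian and lie in a function space of arbitrary finite dimension that their noise does not fill completely. We bound the worst-case power against $L^2$-alternatives of every test that keeps its level when the covariance is known up to a rotation. The bound is asymptotically exact if all three subsamples grow and an effective dimension grows faster than the number $n$ of subjects. A resampling test that needs no knowledge of the covariance then comes arbitrarily close to it.

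In a stationary example with $n_1$ complete pairs, the statistics of Baumeister, Amro, Smaga and Pauly, with any weight and exact critical values, have effective sample size at most $n_1$. The best possible value is $\sqrt{n_1(2n-n_1)}$, whereas it is $n$ for known covariance. In a second example, the best possible value is $n_1$, although it is again $n$ for known covariance. Thus, unlike for complete data, an unknown covariance can change the rate of detection.

\medskip\noindent\textbf{Keywords:} Effective sample size, Invariance, Matched pairs, Minimax testing, Missing data.

\section{Introduction and Motivation}\label{sec:intro}
In a paired functional design, some subjects often contribute only one of their two curves. The sample then consists of $n_1$ complete pairs and of two unpaired samples of sizes $n_2$ and $n_3$. For scalar responses, tests that use all three parts are well established (e.g.\ Lin \& Stivers, 1974; Amro \& Pauly, 2017). Baumeister, Amro, et al.\ (2026) introduced such tests for curves. They add the squares of a point-wise paired statistic and a point-wise Welch statistic with fixed weights, and take the integral or the supremum. Baumeister, Pauly and Smaga (2026) treated missingness in one arm. The theory in both papers concerns level and consistency. In the simulations of the first, the incomplete pairs sometimes raise the power and sometimes lower it. This leads to the question of how much any test could gain from them.

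For known covariance, generalized least squares reduces the question to Gaussian signal detection, whose rates are understood (Baraud, 2002; Laurent et al., 2012). For one sample or two independent samples, tests based on the squared norm of the mean difference (Bai \& Saranadasa, 1996; Chen \& Qin, 2010) attain these rates without knowing the covariance. Blanchard and Fermanian (2023) proved this for arbitrary covariances under mild conditions on the sample size. Wang (2026) found a loss of power, at an unchanged rate, for two-sample tests restricted to one nonnegative quadratic form, and showed that negative weights remove it if there are few dominant components. Since incomplete paired data combine a one-sample and a two-sample problem, one might expect the known-covariance rate to be attainable here too.

In this paper, we show that it is not, and we determine what replaces it when the effective dimension is high. Our bound applies to all tests, including those based on imputation or on estimated covariance operators. We know of no earlier bound for this problem that goes beyond the one for known covariance. The conclusion is similar in spirit to that of Robins and Ritov (1997), who showed that point-wise efficiency theory can fail uniformly in missing data models.

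For Gaussian curves in a space of arbitrary finite dimension, we obtain
\begin{enumerate}
\item a finite-sample bound on the worst-case power of all valid tests. It requires one noise-free direction and is informative when the effective dimension is large compared with $n=n_1+n_2+n_3$;
\item a test with guaranteed level that comes arbitrarily close to the bound in this regime as all subsamples grow;
\item examples in which an unknown covariance reduces the effective sample size from $n$ to $\sqrt{n_1(2n-n_1)}$, or even to $n_1$.
\end{enumerate}
In the first example, the entire attainable gain comes from the inner product of the paired and the unpaired mean difference. This term is absent when the two are squared before they are added.

Section~\ref{sec:model} describes the model. Section~\ref{sec:methods} states the bound and the matching test, and Section~\ref{sec:examples} presents the examples. Section~\ref{sec:end} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

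\section{A Gaussian Model for Incomplete Functional Pairs}\label{sec:model}
Let $\bH\subset L^2[0,1]$ be a finite-dimensional space of continuous functions, with the inner product and norm of $L^2$. No constant below depends on $\bH$. Let $(X_1,X_2)$ be a random element of $\bH^2$ with mean $\boldsymbol\eta=(\eta_1,\eta_2)$ and covariance operator $\G$. The covariance operators of $X_i$ and $X_1-X_2$ are $\gamma_i$ and $\gamma_{1-2}$. Of $n$ independent copies, we observe both components for $n_1$, only the first for $n_2$, and only the second for $n_3$. The numbers $n_i\ge1$ are fixed, which corresponds to conditioning on a pattern that is missing completely at random. With $h=\eta_1-\eta_2$, $\rho>0$ and level $\alpha\in(0,1)$, we test
\[
\mathcal H_0:\ h=0\qquad\text{against}\qquad \mathcal H_1(\rho):\ \|h\|^2\ge\rho .
\]

Let $\hat\eta_i^{(c)}$ and $\hat\eta_i^{(m)}$ be the sample means of component $i$ in the complete and in the incomplete pairs. Define $\Y=(Y_1,Y_2,Y_3)$ by
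\begin{equation}\label{eq:Y}
Y_1=\hat\eta_1^{(c)}-\hat\eta_2^{(c)},\quad
Y_2=\hat\eta_1^{(m)}-\hat\eta_2^{(m)},\quad
Y_3=\hat\eta_1^{(c)}+\hat\eta_2^{(c)}-\hat\eta_1^{(m)}-\hat\eta_2^{(m)} .
\end{equation}
Its mean is $e\otimes h=(h,h,0)$, where $e=(1,1,0)^\top$. Denote its covariance operator by $\Sigma$. For a symmetric $3\times3$ matrix $A$ and $\y,\y'\in\bH^3$, put
\[
Q_A(\y,\y')=\sum_{i,j}A_{ij}\langle y_i,y'_j\rangle,\qquad
\ell(A)=e^\top Ae,\qquad M_A=\Sigma^{1/2}(A\otimes I)\Sigma^{1/2},
\]
and $Q_A(\y)=Q_A(\y,\y)$. A mean difference $h$ adds $\ell(A)\|h\|^2$ to the expectation of $Q_A(\Y)$. For Gaussian data, the null variance of $Q_A(\Y)$ is $\sigma^2(A)=2\|M_A\|_\hs^2$. Here and below, $\|\cdot\|_\hs$ is the Hilbert--Schmidt norm and $\|\cdot\|_\op$ the operator norm. Our results involve the two numbers
\[
\sigma_*(\G)=\min_{\ell(A)=1}\sigma(A),\qquad
d(\G)=\min_{M_A\ne0}\frac{\|M_A\|_\hs^2}{\|M_A\|_\op^2}.
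\]
The first is defined as in minimum variance quadratic estimation (Rao, 1971). We call the second the effective dimension. For instance, suppose that the centred curves lie in a $p$-dimensional subspace $\bH_0$ and that the eigenvalues of $\G$ on $\bH_0^2$ lie in $[c,Kc]$ with $c>0$. Then $d(\G)\ge p/K^2$. Indeed, both norms of $M_A$ are monotone in $\Sigma$, and for $K=1$ every nonzero eigenvalue of $M_A$ has multiplicity at least $p$.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The pair $(X_1,X_2)$ is Gaussian, and $\sigma_*(\G)>0$.
\item\label{A2} There is a unit vector $u\in\bH$ with $\var\langle X_1,u\rangle=\var\langle X_2,u\rangle=0$.
\end{enumerate}
\end{ass}
Assumption~\ref{A2} is used only for the bound on all tests. It can always be met by adding one function to $\bH$.

For an orthogonal map $U$ of $\bH$, which we call a rotation, let $\G^U$ be the covariance of $(UX_1,UX_2)$. Rotations change neither $\sigma_*$ nor $d$. The maximin power is
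\[
\beta_\alpha(\rho,\G)=\sup_\varphi\ \inf\big\{\E_{\boldsymbol\eta,\G^U}\varphi:\ U\text{ a rotation},\ \|h\|^2\ge\rho\big\}.
\]
The supremum runs over all randomized tests with $\E_{\boldsymbol\eta,\G^U}\varphi\le\alpha$ for all $U$ and all $\eta_1=\eta_2$. Such a test may use everything about the covariance except $U$. An upper bound on $\beta_\alpha$ therefore also applies to every test that keeps its level in a larger model.

\section{Statistical Methodology}\label{sec:methods}
Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Our main result holds for all sample sizes.

\begin{satz}\label{thm:bound}
There is an absolute constant $C$ such that, under Assumption~\ref{ass},
\begin{equation}\label{eq:bound}
\beta_\alpha(\rho,\G)\le\Phi\Big(\frac{\rho}{\sigma_*(\G)}-z_{1-\alpha}\Big)+\frac C\alpha\Big(\frac n{d(\G)}\Big)^{1/4}.
\end{equation}
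On the right-hand side, $\G$ may be replaced by any covariance operator $\G'$ such that $\G-\G'$ is positive semidefinite and $\sigma_*(\G')>0$.
\end{satz}
The last sentence allows dominant components to be removed before the bound is applied. The bound says that in high effective dimension, no use of the sample covariances improves on the best combination of the six inner products $\langle Y_i,Y_j\rangle$ in the worst case. That combination depends on $\G$. We next show that it can be learned.

\subsection{Resampling Procedure}\label{sec:test}
We build null replicates of $\Y$ from residual contrasts, following Scheff\'e (1943). As in Wang (2026), some replicates determine the statistic and the others calibrate it. Let $B\ge1$ and $4B<\min_i n_i$. In subsample $i$, fix orthonormal vectors $c_1^{(i)},\dots,c_{4B}^{(i)}\in\br^{n_i}$, each with entries summing to zero. Compute $\W_b$ as in Equation~\eqref{eq:Y}, with every sample mean $n_i^{-1}\sum_jx_j$ replaced by $n_i^{-1/2}\sum_jc^{(i)}_{bj}x_j$. For Gaussian data and any $\boldsymbol\eta$, the vectors $\W_1,\dots,\W_{4B}$ are independent $N(0,\Sigma)$ and independent of $\Y$.

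Let $\hat A$ minimize
\[
\hat\sigma^2(A)=\frac2B\sum_{b=1}^BQ_A(\W_b,\W_{B+b})^2
\]
subject to $\ell(A)=1$. If there are several minimizers, take the one of least Euclidean norm. We use the two statistics
\[
J_1(\y)=Q_{\hat A}(\y),\qquad J_2(\y)=\frac1B\sum_{b=2B+1}^{3B}Q_{\hat A}(\y,\W_b)^2 .
\]
The first responds to $\|h\|^2$. The second detects those $h$ that noticeably inflate the variance of the first. Their $p$-values are
\[
p_i=\frac1{B+1}\Big(1+\sum_{b=3B+1}^{4B}\mathbf 1\{J_i(\W_b)\ge J_i(\Y)\}\Big),\qquad i\in\{1,2\}.
\]
For fixed $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=\alpha$, the test is $\varphi_n=\mathbf 1\{p_1\le\alpha_1\text{ or }p_2\le\alpha_2\}$.

\begin{satz}\label{thm:test}
Suppose \ref{A1} in Parts 1--3.
\begin{enumerate}
\item Under $\mathcal H_0$, we have $\E\varphi_n\le\alpha$.
\item For every $\beta<1$ there are $C_0$ and $B_0$, depending only on $\alpha_1,\alpha_2,\beta$, such that $\E\varphi_n\ge\beta$ whenever $B\ge B_0$ and $\|h\|^2\ge C_0\,\sigma_*(\G)$.
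\item Along any sequence of models with $B\to\infty$ and $d(\G)\to\infty$, uniformly in $\boldsymbol\eta$,
\[
\E\varphi_n\ge\Phi\big(\|h\|^2/\sigma_*(\G)-z_{1-\alpha_1}\big)-o(1).
\]
\item Let $(X_1,X_2)$ have any fixed null distribution on $\bH^2$ with finite second moments and $\sigma_*(\G)>0$. If $B\ge6$ is fixed, the ratios $n_i/n$ have positive limits and $\max_{i,b,j}|c^{(i)}_{bj}|\to0$, then $\limsup\E\varphi_n\le\alpha$.
\end{enumerate}
\end{satz}
Discrete cosine contrasts satisfy the condition in Part~4. Since $\alpha_1$ can be arbitrarily close to $\alpha$, Theorem~\ref{thm:bound} and Parts 1 and 3 determine the maximin power.

\begin{cor}\label{cor:envelope}
Along any sequence of models that satisfy Assumption~\ref{ass}, $\min_in_i\to\infty$ and $d(\G)/n\to\infty$,
\[
\sup_{\rho>0}\Big|\beta_\alpha(\rho,\G)-\Phi\big(\rho/\sigma_*(\G)-z_{1-\alpha}\big)\Big|\longrightarrow0 .
\]
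\end{cor}
No condition is placed on the ratios of the sample sizes.

Part~2 of Theorem~\ref{thm:test} holds in every effective dimension. As a guarantee in terms of $\sigma_*$, it can only be improved in its constants, whatever the sample sizes are. To see this, enlarge $\bH$ and place $k$ independent copies of the model with covariance $k^{-1/2}\G$ on orthogonal subspaces. This leaves the function $\sigma(\cdot)$ unchanged and multiplies $d$ by $k$. The error term in Equation~\eqref{eq:bound} then vanishes as $k\to\infty$.

\subsection{Exchangeable Pairs}\label{sec:exch}
For $N$ complete pairs, the squared norm of the mean difference has null standard deviation $\sqrt2\|\gamma_{1-2}\|_\hs/N$. It is therefore natural to express $\sigma_*$ as a sample size, $n_*=\sqrt2\|\gamma_{1-2}\|_\hs/\sigma_*$. Define $n_{\rm diag}$ in the same way, with the minimum restricted to the weighted sums $A_{11}\|Y_1\|^2+A_{22}\|Y_2\|^2$. These are the unstudentized counterparts of the integral statistic of Baumeister, Amro, et al.\ (2026).

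\begin{prop}\label{prop:exch}
Suppose \ref{A1}, $n_2=n_3$, and that $(X_1-\eta_1,X_2-\eta_2)$ is exchangeable. Put
\[
r_1=\frac{\tr(\gamma_{1-2}^2)}{4\tr(\gamma_1\gamma_{1-2})},\qquad
r_2=\frac{\tr(\gamma_{1-2}^2)}{16\tr(\gamma_1^2)} .
\]
Then $r_1,r_2\in(0,1]$ and
\begin{equation}\label{eq:nstar}
n_*^2=n_1^2+2r_1\,n_1(n-n_1)+r_2\,(n-n_1)^2,\qquad n_{\rm diag}^2=n_1^2+r_2\,(n-n_1)^2 .
\end{equation}
In particular, $n_*/n_{\rm diag}\le\sqrt{2n/n_1-1}$. The minimum $\sigma_*$ is attained by a multiple of
\[
n_1^2\|Y_1\|^2+2r_1\,n_1(n-n_1)\langle Y_1,Y_2\rangle+r_2\,(n-n_1)^2\|Y_2\|^2 ,
\]
and this form is indefinite unless $\gamma_{1-2}$ is proportional to $\gamma_1$.
\end{prop}
Thus, apart from the proportional case, the best statistic is not the squared norm of a combined estimator of $h$. Inner products of independent measurements are also used to estimate a squared signal in cosmology (e.g.\ Hinshaw et al., 2003).

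The cross term matters under moderate dependence. Let each curve be the sum of its own isotropic noise in $p$ dimensions and a shared subject effect. Suppose that the subject effect has the same total variance as the noise, spread evenly over $k$ of these dimensions. Then $r_1=1/4$, while $r_2=1/(12+4p/k)$ tends to zero as $p/k\to\infty$.

\section{Two Extremal Examples}\label{sec:examples}
Let $k$ be even. Let $F_1$ be spanned by $\sin(2\pi jt)$ and $\cos(2\pi jt)$ for $1\le j\le k/2$, and let $F_2$ be spanned by these functions for $k/2<j\le k$. Let $\bH$ be spanned by $F_1$, $F_2$ and the constants, and let $P_i$ be the orthogonal projection onto $F_i$. For $v\ge1$, set
\[
X_1=\eta_1+\tfrac12(X_++X_-),\qquad X_2=\eta_2+\tfrac12(X_+-X_-),
\]
where $X_+\sim N(0,vP_2)$ and $X_-\sim N(0,P_1+wP_2)$ are independent. We consider
\[
\text{Model }M1:\ w=0,\qquad\qquad\text{Model }M2:\ w=v^{-1/2}.
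\]
The centred pairs are exchangeable, stationary and smooth, with a positive definite point-wise covariance matrix. They satisfy the distributional assumptions of Baumeister, Amro, et al.\ (2026), whose statistics are
\[
I_n=\int_0^1K_n(t)\,dt,\qquad S_n=\sup_{t\in[0,1]}K_n(t),\qquad K_n=\sqrt a\,T_1^2+\sqrt{1-a}\,T_2^2 .
\]
Here $T_1(t)$ is the paired $t$-statistic of the complete pairs and $T_2(t)$ is the Welch statistic of the incomplete ones.

We say that a class of tests has \emph{effective sample size} $N$ if its maximin power at $\rho=\theta\sqrt{2k}/N$ tends to $\Phi(\theta-z_{1-\alpha})$ for every $\theta>0$. We say \emph{at most} $N$ if the limit superior does not exceed this value.

\begin{satz}\label{thm:example}
Let $n_1\to\infty$, $n_2=n_3\to\infty$ and $k/n\to\infty$. If $v$ grows sufficiently fast, the following statements hold.
\begin{enumerate}
\item For known $\G$, the class of all level-$\alpha$ tests has effective sample size $n$ in both models.
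\item For $\G$ known up to a rotation, the class of all level-$\alpha$ tests has effective sample size $\sqrt{n_1(2n-n_1)}$ in Model $M1$ and $n_1$ in Model $M2$.
\item For known $\G$, consider the tests $\mathbf 1\{I_n>c\}$ and $\mathbf 1\{S_n>c\}$, with any weight $a\in[0,1]$ and any constant $c$ that gives level $\alpha$. This class has effective sample size at most $n_1$ in both models.
\end{enumerate}
\end{satz}
Part~3 concerns exact critical values, which permutation and bootstrap aim to approximate. If one fifth of the pairs are complete, the three values in Model $M1$ are $n$, $0.6n$ and $0.2n$. If $n_1=o(n)$, they are three different rates. Model $M1$ also shows that the factor $\sqrt{2n/n_1-1}$ in Proposition~\ref{prop:exch} is the best possible. In Model $M2$, an incomplete pair is as good as a complete one if the covariance is known, and is worth nothing in the maximin sense otherwise.

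These conclusions do not rely on irregular rotations. The proof of Theorem~\ref{thm:bound} uses level and power only for almost every $U$. In both models, almost every $\G^U$ is again point-wise positive definite, see Appendix~\ref{sec:proof_example}.

Finally, the condition $d(\G)/n\to\infty$ in Corollary~\ref{cor:envelope} cannot be weakened to $\liminf d(\G)/n>0$. In Model $M1$, take $n_1\sim n/2$ and $k\sim n/4$, and note that $d(\G)\ge k$. The centred differences of the complete pairs then span $UF_1$ almost surely. Hence the test constructed for Part~1 can be computed without knowing $U$. Its effective sample size is $n$, whereas $n_*\sim\sqrt3\,n/2$.

\section{Discussion}\label{sec:end}
For Gaussian curves whose effective dimension is large compared with $n$, we have determined how much incomplete pairs can contribute to worst-case power against $L^2$-alternatives. For exchangeable pairs with balanced missingness, the answer is Equation~\eqref{eq:nstar}. Weighted sums of the two squared norms miss exactly its middle term. Once that term is included, no further asymptotic improvement is possible, even where a known covariance would give much more.

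Several questions remain open. If the effective dimension is of order $n$ or smaller, parts of the covariance can be learned. Our two bounds still hold there, but they need not match. Alternatives separated in the supremum norm are not treated. The power guarantees for $\varphi_n$ assume Gaussian data. Moreover, $\varphi_n$ was designed to prove attainability, and its splitting of residual contrasts makes it unsuitable for very small subsamples.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amro, L., \& Pauly, M. (2017). Permuting incomplete paired data: A novel exact and asymptotic correct randomization test. \emph{J. Stat. Comput. Simul.}, 87, 1148--1159.
\item Bai, Z., \& Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. \emph{Statist. Sinica}, 6, 311--329.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 577--606.
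\item Baumeister, M., Amro, L., Smaga, \L., \& Pauly, M. (2026). Resampling-based inference for incomplete paired functional data. arXiv:2610.32777.
\item Baumeister, M., Pauly, M., \& Smaga, \L. (2026). Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208.
\item Blanchard, G., \& Fermanian, J.-B. (2023). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In \emph{Foundations of Modern Statistics}. Springer. arXiv:2109.01730.
\item Chen, S. X., \& Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 38, 808--835.
\item Hinshaw, G., et al. (2003). First-year Wilkinson Microwave Anisotropy Probe (WMAP) observations: The angular power spectrum. \emph{Astrophys. J. Suppl.}, 148, 135--159.
\item Laurent, B., Loubes, J.-M., \& Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.}, 6, 91--122.
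\item Lehmann, E. L., \& Romano, J. P. (2022). \emph{Testing Statistical Hypotheses} (4th ed.). Springer.
\item Lin, P.-E., \& Stivers, L. E. (1974). On difference of means with incomplete data. \emph{Biometrika}, 61, 325--334.
\item Nourdin, I., \& Poly, G. (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.}, 123, 651--674.
\item Rao, C. R. (1971). Minimum variance quadratic unbiased estimation of variance components. \emph{J. Multivariate Anal.}, 1, 445--456.
\item Robins, J. M., \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16, 285--319.
\item Scheff\'e, H. (1943). On solutions of the Behrens--Fisher problem, based on the $t$-distribution. \emph{Ann. Math. Statist.}, 14, 35--44.
\item Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
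\end{list}
\endgroup

\appendix
\section{Proofs and Auxiliary Results}\label{sec:proofs}
Throughout, $C$ denotes an absolute constant that may change from line to line, and $\xi$ is a standard Gaussian element of $\bH^3$.

\subsection{Gaussian Quadratic Forms}\label{sec:forms}
We first choose coordinates on the symmetric $3\times3$ matrices. Let $A_*$ attain $\sigma_*$. By minimality, $A_*$ is orthogonal to $\ker\ell$ for the semi-inner product $2\tr(M_AM_{A'})$. Put $A_1=A_*/\sigma_*$ and diagonalize this semi-inner product on $\ker\ell$. We obtain a basis $A_1,\dots,A_6$ and a number $s\le6$ such that
\begin{equation}\label{eq:basis}
\begin{gathered}
2\tr(M_{A_i}M_{A_j})=\mathbf 1\{i=j\}\quad(i,j\le s),\qquad M_{A_j}=0\quad(j>s),\\
\ell(A_1)=1/\sigma_*,\qquad \ell(A_j)=0\quad(j\ge2).
\end{gathered}
\end{equation}

Total variation limit theorems for Gaussian polynomials are known (Nourdin \& Poly, 2013). We need the following conditional version and prove it directly.

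\begin{prop}\label{prop:tv}
Let $\Pi$ be an orthogonal projection of $\bH^3$ of rank at most $q$, where $q\ge1$. Define $\zeta\in\br^s$ by
\[
\zeta_j=\langle\xi,M_{A_j}\xi\rangle-\E\big[\langle\xi,M_{A_j}\xi\rangle\,\big|\,\Pi\xi\big].
\]
The expected total variation distance between the conditional law of $\zeta$ given $\Pi\xi$ and $N(0,I_s)$ is at most $C(q/d)^{1/4}$, where $d=d(\G)$.
\end{prop}
\begin{proof}
We may assume $d\ge160q$, as the claim is otherwise trivial for large $C$. Put $\delta=\sqrt{q/d}$. Fix $t\in\br^s\setminus\{0\}$ and let $M=\sum_jt_jM_{A_j}$. Then $\|M\|_\hs^2=|t|^2/2$ and $\|M\|_\op^2\le|t|^2/(2d)$. With $\tilde M=(I-\Pi)M(I-\Pi)$ and $g=(I-\Pi)M\Pi\xi$, we have
\[
t^\top\zeta=\langle\xi,\tilde M\xi\rangle-\tr\tilde M+2\langle g,(I-\Pi)\xi\rangle .
\]
Since $\|M\Pi\|_\hs^2\le q\|M\|_\op^2\le\delta^2|t|^2/2$, it follows that
\begin{equation}\label{eq:small}
\E\|g\|^2\le\delta^2|t|^2/2,\qquad
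0\le|t|^2/2-\|\tilde M\|_\hs^2\le2\|M\Pi\|_\hs^2\le\delta^2|t|^2 .
\end{equation}
Let $\lambda_r$ be the eigenvalues of $\tilde M$ on the range of $I-\Pi$, and let $g_r$ be the corresponding coordinates of $g$. Given $\Pi\xi$, the characteristic function of $\zeta$ is
\[
\chi(t)=\prod_r\E_Z\exp\big\{\mathrm i\lambda_r(Z^2-1)+2\mathrm ig_rZ\big\},\qquad Z\sim N(0,1).
\]
We bound $\Delta(t)=\E|\chi(t)-e^{-|t|^2/2}|$ in two ways.

First, the $r$-th factor has modulus at most $(1+4\lambda_r^2)^{-1/4}$. We have $\lambda_r^2\le|t|^2/(2d)$, and $\sum_r\lambda_r^2\ge|t|^2/4$ by Equation~\eqref{eq:small}. Concavity of $x\mapsto\log(1+4x)$ therefore gives
\[
|\chi(t)|\le(1+2|t|^2/d)^{-d/8}\le(1+|t|^2/80)^{-20}.
\]
Hence $\Delta(t)\le C(1+|t|)^{-40}$.

Second, deleting the linear term changes $\chi(t)$ by at most $2\|g\|$. Taylor's formula gives $|\E e^{\mathrm i\lambda(Z^2-1)}-e^{-\lambda^2}|\le C|\lambda|^3$, and $\sum_r|\lambda_r|^3\le|t|^3/\sqrt d$. Together with Equation~\eqref{eq:small}, this yields
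\[
\Delta(t)\le2\E\|g\|+C|t|^3/\sqrt d+\delta^2|t|^2\le C\delta(1+|t|)^3 .
\]

The geometric mean of the two bounds, with weights $1/4$ and $3/4$, is $C\delta^{3/4}(1+|t|)^{-31/4}$. It is integrable because $s\le6$. By Fourier inversion, $\zeta$ has a conditional density $f$ with $\E\|f-\phi\|_\infty\le C\delta^{3/4}$, where $\phi$ is the density of $N(0,I_s)$. Since $(\phi-f)_+\le\min\{\phi,\|f-\phi\|_\infty\}$, the total variation distance satisfies
\[
\int(\phi-f)_+\le\|f-\phi\|_\infty^{2/3}\int\phi^{1/3}.
\]
By Jensen's inequality, its expectation is at most $C\delta^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}
We prove the version with $\G'$. In this proof, $\Sigma$, $M_A$, $\sigma_*$, $d$ and the basis~\eqref{eq:basis} refer to $\G'$. Let $\varphi$ be a test as in the definition of $\beta_\alpha(\rho,\G)$, with worst-case power $\beta$.

\emph{Step 1: Reduction to inner products.} This step is the Hunt--Stein argument (cf.\ Lehmann \& Romano, 2022). Let $\R$ consist of the $n+n_1$ observed curves, each centred by its own one of the four sample means. It is independent of these means, and its law does not depend on $\boldsymbol\eta$. With $L=\hat\eta_2^{(m)}$, the triple $(L,\Y,\R)$ determines the data, so we write $\varphi=\varphi(L,\Y,\R)$.

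Generate data with covariance $\G$ and mean $(h,0)$, where $h=0$ or $h=\sqrt\rho\,u$ with $u$ from \ref{A2}. Denote the two expectations by $\E_0$ and $\E_1$. Independently, draw a Haar distributed rotation $U$ and $\mu\sim N(0,\tau^2I)$, and apply $x\mapsto Ux+\mu$ to every curve. Given $(U,\mu)$, the new data have mean $(Uh+\mu,\mu)$ and covariance $\G^U$. Therefore
\[
\E_0\varphi(UL+\mu,U\Y,U\R)\le\alpha,\qquad \E_1\varphi(UL+\mu,U\Y,U\R)\ge\beta .
\]
The total variation distance between $N(UL,\tau^2I)$ and $N(0,\tau^2I)$ is at most $\|L\|/\tau$. Put $\epsilon=(n/d)^{1/4}$ and choose $\tau$ so large that $\E\|L\|/\tau\le\epsilon$. Then the test $\psi(\y,\mathbf r)=\E\varphi(\mu,U\y,U\mathbf r)$ satisfies
\begin{equation}\label{eq:psi}
\E_0\psi(\Y,\R)\le\alpha+\epsilon,\qquad\E_1\psi(\Y,\R)\ge\beta-\epsilon .
\end{equation}
It is invariant under a common rotation of all its arguments. Two tuples with the same Gram matrix differ by a rotation, so $\psi$ is a measurable function of the Gram matrix of $(\Y,\R)$. We extend this function by zero to all other matrices.

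\emph{Step 2: The alternative is a shift.} Write $\Y=\Y^0+e\otimes h$. By \ref{A2}, $h$ is almost surely orthogonal to all components of $\Y^0$ and $\R$. Thus the alternative changes the Gram matrix only in the block $G=(\langle Y^0_i,Y^0_j\rangle)_{i,j}$, which becomes $G+\rho\,ee^\top$. By Equation~\eqref{eq:basis}, this adds $\theta=\rho/\sigma_*$ to the coordinate $\tr(A_1G)$ and leaves $\tr(A_jG)$ unchanged for $j\ge2$.

\emph{Step 3: Conditioning.} Since $\G-\G'$ is a covariance operator, we may write $\Y^0=\Sigma^{1/2}\xi+\Y''$, where $\xi$, $\Y''$ and $\R$ are independent. Let $V\subset\bH$ be spanned by the components of $\R$ and $\Y''$. Its dimension is at most $n+n_1+3\le3n$. Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}(V^3)$, which has rank at most $9n$. Let $\mathcal A$ be the $\sigma$-field generated by $\R$, $\Y''$ and $\Pi\xi$.

For $\mathbf v\in V^3$, we have $\langle\Sigma^{1/2}\xi,\mathbf v\rangle=\langle\Pi\xi,\Sigma^{1/2}\mathbf v\rangle$. Hence all entries of the Gram matrix outside $G$ are $\mathcal A$-measurable. So is
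\[
\tr(AG)-\langle\xi,M_A\xi\rangle=2\langle\Sigma^{1/2}\xi,(A\otimes I)\Y''\rangle+Q_A(\Y'')
\]
for every $A$. In particular, $\tr(A_jG)$ is $\mathcal A$-measurable for $j>s$. For $j\le s$, put $\zeta_j=\tr(A_jG)-\E[\tr(A_jG)\,|\,\mathcal A]$. By Step~2, there is an $\mathcal A$-measurable random function $\psi_{\mathcal A}:\br^s\to[0,1]$ such that $\psi=\psi_{\mathcal A}(\zeta)$ under the null hypothesis and $\psi=\psi_{\mathcal A}(\zeta+\boldsymbol\theta)$ under the alternative. Here $\boldsymbol\theta=(\theta,0,\dots,0)^\top$.

\emph{Step 4: Comparison with a normal shift.} Apply Proposition~\ref{prop:tv} conditionally on $(\R,\Y'')$, with $q=9n$. The law of $\zeta$ given $\mathcal A$ has expected total variation distance at most $C\epsilon$ from $N(0,I_s)$. Consider the test $x\mapsto\E\psi_{\mathcal A}(x)$ on $\br^s$. By Equation~\eqref{eq:psi}, its size under $N(0,I_s)$ is at most $\alpha+C\epsilon$, and its power under $N(\boldsymbol\theta,I_s)$ is at least $\beta-C\epsilon$. Multiplying it by $\alpha/(\alpha+C\epsilon)$ gives a level-$\alpha$ test. The Neyman--Pearson lemma now yields
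\[
\beta-C\epsilon\le(1+C\epsilon/\alpha)\,\Phi(\theta-z_{1-\alpha}),
\]
which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:test}}
\emph{Part 1.} Under $\mathcal H_0$ and given $\W_1,\dots,\W_{3B}$, the vectors $\Y,\W_{3B+1},\dots,\W_{4B}$ are independent and identically distributed. Hence $\Pr(p_i\le\alpha_i)\le\alpha_i$ for $i\in\{1,2\}$.

\emph{Preparation for Parts 2 and 3.} Write $\W_b=\Sigma^{1/2}\xi_b$ and $\Y=\Sigma^{1/2}\xi+e\otimes h$. Then $Q_A(\W_b,\W_{B+b})=\langle\xi_b,M_A\xi_{B+b}\rangle$. This variable has second moment $\|M_A\|_\hs^2$ and fourth moment at most $9\|M_A\|_\hs^4$. In the basis~\eqref{eq:basis}, both $\sigma^2$ and $\hat\sigma^2$ depend only on the first $s$ coordinates. Their matrices are $I_s$ and a random matrix with mean $I_s$ whose entries have variance at most $9/B$. If the two matrices differ by at most $\epsilon<1$ in operator norm, then
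\[
(1-\epsilon)\sigma^2(\hat A)\le\hat\sigma^2(\hat A)\le\hat\sigma^2(A_*)\le(1+\epsilon)\sigma_*^2 .
\]
Consequently,
\begin{equation}\label{eq:Ahat}
\sigma(\hat A)/\sigma_*\longrightarrow1\quad\text{in probability as }B\to\infty,\text{ uniformly over all models.}
\end{equation}

Now condition on $\W_1,\dots,\W_{2B}$, so that $\hat A=A$ is fixed. Put
\[
\sigma=\sigma(A),\quad M=M_A/\sigma,\quad g=\Sigma^{1/2}(Ae\otimes h)/\sigma,\quad\theta=\|h\|^2/\sigma .
\]
Then $\|M\|_\hs^2=1/2$. Replacing $J_1$ by $\tilde J_1=J_1/\sigma-\tr M$ and $J_2$ by $\tilde J_2=J_2/\sigma^2$ does not change the $p$-values. We have
\begin{equation}\label{eq:J}
\tilde J_1(\Y)=\theta+2\langle g,\xi\rangle+\big(\langle\xi,M\xi\rangle-\tr M\big),\qquad
\tilde J_2(\Y)\stackrel d=\|M\xi+g\|^2\,\chi^2_B/B,
\end{equation}
with $\chi_B^2$ independent of $\xi$. For $b>3B$, the variable $\tilde J_i(\W_b)$ has the law obtained by setting $\theta=0$ and $g=0$. If $\tilde J_i(\Y)\ge x$, only calibration values of at least $x$ contribute to $p_i$. By Markov's inequality, every $x$ therefore satisfies
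\begin{equation}\label{eq:markov}
\Pr(p_i>\alpha_i)\le\Pr\big(\tilde J_i(\Y)<x\big)+\frac{1/B+\Pr\big(\tilde J_i(\W_{4B})\ge x\big)}{\alpha_i}.
\end{equation}

\emph{Part 2.} Let $x\ge8$. The variable $\tilde J_1(\W_{4B})$ has mean $0$ and variance $1$, and $\tilde J_2(\W_{4B})$ is nonnegative with mean $1/2$. So the last probability in Equation~\eqref{eq:markov} is at most $1/x$ for both $i$.

Suppose first that $\|g\|\ge x$. With probability at least $1-2/x^2-8/B$, we have $\|M\xi\|\le x/2$ and $\chi_B^2/B\ge1/2$. Hence $\tilde J_2(\Y)\ge x^2/8\ge x$ with at least this probability.

Suppose next that $\|g\|<x$ and $\theta\ge x+x^2$. Then $\tilde J_1(\Y)$ has mean $\theta$ and variance $1+4\|g\|^2\le5x^2$. It is smaller than $x$ with probability at most $5/x^2$.

In both cases, Equation~\eqref{eq:markov} bounds the conditional acceptance probability by $(1-\beta)/2$ once $x$ and $B$ exceed constants depending only on $\alpha_1,\alpha_2,\beta$. Fix such an $x$. By Equation~\eqref{eq:Ahat}, $\Pr(\sigma(\hat A)>2\sigma_*)\le(1-\beta)/2$ for large $B$. The assertion follows with $C_0=2(x+x^2)$.

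\emph{Part 3.} By Equation~\eqref{eq:Ahat}, it suffices to prove the bound for the conditional power along arbitrary deterministic sequences of $h$ and $A$ with $\ell(A)=1$ and $\sigma(A)/\sigma_*\to1$. Passing to a subsequence, assume $\theta\to\theta_0$ and $\|g\|\to g_0$, with limits in $[0,\infty]$. We have $\|M\|_\op^2\le1/(2d)\to0$. Hence $\langle\xi,M\xi\rangle-\tr M$ tends in distribution to $N(0,1)$ by Lyapunov's theorem, and $\|M\xi\|^2\to1/2$ in probability.

Let $g_0=0$. By Equation~\eqref{eq:J}, $\tilde J_1(\Y)-\theta$ tends to $N(0,1)$. The calibration values $\tilde J_1(\W_b)$ are independent, so their empirical distribution function tends to $\Phi$ uniformly, in probability. Thus $\Pr(p_1\le\alpha_1)\to\Phi(\theta_0-z_{1-\alpha_1})$.

Let $g_0>0$. Since $\var\langle M\xi,g\rangle\le\|M\|_\op^2\|g\|^2$, we have
\[
\|M\xi+g\|^2=1/2+\|g\|^2+o_p(1+\|g\|).
\]
In contrast, $\tilde J_2(\W_{4B})\to1/2$ in probability. Equation~\eqref{eq:markov} with $x=(1+\min\{g_0^2,1\})/2$ gives $\Pr(p_2\le\alpha_2)\to1$.

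\emph{Part 4.} By the Lindeberg central limit theorem, $\sqrt n(\Y,\W_1,\dots,\W_{4B})$ tends in distribution to a tuple of independent $N(0,\Sigma_\infty)$ vectors, where $\Sigma_\infty=\lim n\Sigma$. The test is scale invariant. By Part~1, it remains to show that it is continuous at almost every value of this limit.

The operators $\Sigma$ and $\Sigma_\infty$ are combinations of the same three positive semidefinite operators with positive coefficients. They therefore have the same range, which contains all the vectors involved. On this range, the forms $Q_A$ span a space of dimension $s\le6$. The functional $\ell$ is well defined on that space because $\sigma_*>0$. A nonzero form almost surely does not vanish at a new Gaussian pair. So each pair lowers the dimension of the kernel of $\hat\sigma$ until it is zero, and $\hat\sigma$ is almost surely a norm on the space when $B\ge6$. At such a point, $Q_{\hat A}$ depends continuously on the replicates. Moreover, $J_1$ and $J_2$ are almost surely non-constant polynomials in $\y$, so ties have probability zero. This gives the required continuity.\qed

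\subsection{Proof of Proposition~\ref{prop:exch}}
By exchangeability, $X_1-X_2$ and $X_1+X_2$ are uncorrelated. As $\gamma_1=\gamma_2$ and $n_2=n_3$, the sum and the difference of $\hat\eta_1^{(m)}$ and $\hat\eta_2^{(m)}$ are uncorrelated as well. Thus $Y_1,Y_2,Y_3$ are independent. Denoting their covariance operators by $\Sigma_i$, we get
\[
\Sigma_1=\frac{\gamma_{1-2}}{n_1},\qquad\Sigma_2=\frac{4\gamma_1}{n-n_1},\qquad
\sigma^2(A)=2\sum_{i,j}A_{ij}^2\tr(\Sigma_i\Sigma_j).
\]
Since $\sigma_*>0$, we have $\gamma_{1-2}\ne0$. The operator $4\gamma_1-\gamma_{1-2}$ is the covariance of $X_1+X_2$ and hence positive semidefinite. This gives $r_1,r_2\in(0,1]$.

The constraint is $\sum_{i,j\le2}A_{ij}=1$. By the Cauchy--Schwarz inequality, the minimum is attained for $A_{ij}\propto1/\tr(\Sigma_i\Sigma_j)$, $i,j\le2$, with all other entries zero. Its value is given by
\[
\frac{2}{\sigma_*^2}=\sum_{i,j\le2}\frac1{\tr(\Sigma_i\Sigma_j)}.
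\]
For diagonal $A$, only the terms with $i=j$ remain. Multiplying by $\tr(\gamma_{1-2}^2)$ gives Equation~\eqref{eq:nstar} and the stated form. It follows that $n_*^2/n_{\rm diag}^2\le1+2(n-n_1)/n_1$. Finally, the determinant of the form has the sign of $r_2-r_1^2$. By the Cauchy--Schwarz inequality for the trace, this is negative unless $\gamma_{1-2}$ and $\gamma_1$ are proportional.\qed

\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:proof_example}
We take $v\ge n^4$ throughout and use two elementary facts.

First, two independent standard Gaussian elements of $F_1$, $F_2$ or $\bH$ almost surely have no common zero in $[0,1]$. Indeed, the first has finitely many zeros, and the second has positive variance at each of them. For Haar distributed $U$, the space $UF_i$ has the law of the span of $k\ge2$ such elements of $\bH$. Hence $UX_+(t)$ and $UX_-(t)$ have positive variance at every $t$ for almost every $U$, as claimed in Section~\ref{sec:examples}.

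Second, suppose that we observe $N$ independent $N(h,P_1)$ vectors, together with independent noise that does not depend on $h$. Let $h$ be uniform on the sphere of squared radius $\theta\sqrt{2k}/N$ in $F_1$. The likelihood ratio of this mixture against $h=0$ increases with the norm of the sample mean. By the Neyman--Pearson lemma, a test of level $\alpha+o(1)$ has average power at most
\begin{equation}\label{eq:chi}
\Pr\big(\chi_k^2(\theta\sqrt{2k})>\chi^2_{k,1-\alpha}\big)+o(1)=\Phi(\theta-z_{1-\alpha})+o(1),
\end{equation}
where $\chi_k^2(\lambda)$ is noncentral chi-square with noncentrality $\lambda$, and $\chi^2_{k,1-\alpha}$ is the central quantile.

\emph{Part 1.} Take $\eta_1=-\eta_2=h/2$ with $h\in F_1$. Even if all $2n$ curves are observed, Equation~\eqref{eq:chi} applies with $N=n$. Conversely, consider
\[
\hat h=P_1\frac{n_1Y_1+(n-n_1)Y_2}{n}+(I-P_1)Y_1\ \sim\ N\Big(h,\ \frac{P_1}n+\frac{wP_2}{n_1}\Big),
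\]
where $wn/n_1\le1/n$. Put $\theta'=n\|h\|^2/\sqrt{2k}$. The statistic $n(\|\hat h\|^2-\E\|\hat h-h\|^2)/\sqrt{2k}$ is the sum of $\theta'$, a term that is free of $h$ and tends to $N(0,1)$, and a centred linear term of variance $O(\theta'/\sqrt k)$. Rejecting above its null quantile gives power at least $\Phi(\theta-z_{1-\alpha})-o(1)$, uniformly over $\theta'\ge\theta$. This argument uses only $k\to\infty$ and not $k/n\to\infty$.

\emph{Part 2.} The constant function satisfies \ref{A2}. On each of $F_1^3$ and $F_2^3$, the operator $M_A$ is the tensor product of a $3\times3$ matrix with the identity, and it vanishes on the orthogonal complement of their sum. Its nonzero eigenvalues thus have multiplicity at least $k$, so $d(\G)\ge k$. Corollary~\ref{cor:envelope} applies with $\sigma_*=\sqrt{2k(1+w^2)}/n_*$. Since $4\gamma_1=P_1+(w+v)P_2$, we have
\[
r_1=\frac{1+w^2}{1+w^2+wv},\qquad r_2=\frac{1+w^2}{1+(w+v)^2}\le\frac2{v^2}.
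\]
In Model $M1$, $r_1=1$, and Equation~\eqref{eq:nstar} gives $n_*^2\sim n_1(2n-n_1)$. In Model $M2$, $r_1\le2/n^2$, and it gives $n_*\sim n_1$.

\emph{Part 3.} Fix the sample sizes, all at least $3$, and fix $k$. Take $\eta_1=-\eta_2=h/2$ with $h\in F_1$ and $\|h\|^2\le k$. For subject $j$, write $X_-=Z_j+\sqrt w\,Z_j'$ and $X_+=\sqrt v\,Z_j''$. Here $Z_j\sim N(0,P_1)$ and $Z_j',Z_j''\sim N(0,P_2)$ are independent and do not depend on $v$. The process $T_1$ is computed from the differences $h+Z_j+\sqrt w\,Z_j'$. By scale invariance, $T_2$ can be computed from the curves
\[
Z_j''\pm(h+Z_j+\sqrt w\,Z_j')/\sqrt v .
\]
Let $I^\circ$ and $S^\circ$ be the statistics obtained by using $h+Z_j$ and $Z_j''$ instead. Their sample variance functions do not depend on $h$ and, by the first fact, almost surely have no zeros. Hence $I^\circ$ and $S^\circ$ are almost surely continuous in $(a,h)$. Moreover, $I_n\to I^\circ$ and $S_n\to S^\circ$ almost surely as $v\to\infty$, uniformly in $(a,h)$.

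The limits have continuous distributions. Indeed, given the variance functions, each is almost everywhere positive and homogeneous of degree two in the pair of mean differences, and this pair has a density on $F_1\times F_2$. The parameter $(a,h)$ ranges over a compact set. By P\'olya's theorem, applied along convergent sequences of parameters, the Kolmogorov distances between $I_n$ and $I^\circ$ and between $S_n$ and $S^\circ$ therefore tend to zero uniformly in $(a,h)$. We require $v$ to be so large that they are at most $1/n$.

Now let $\mathbf 1\{I_n>c\}$ have level $\alpha$. Then $\mathbf 1\{I^\circ>c\}$ has level $\alpha+1/n$, and the two powers differ by at most $1/n$. The latter test uses only $h+Z_j$ for the $n_1$ complete pairs and independent noise. As $\theta\sqrt{2k}/n_1\le k$ eventually, Equation~\eqref{eq:chi} applies with $N=n_1$. The same argument holds for $S_n$.\qed

\end{document}
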